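\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Competing with the Bayes-Optimal Learner\\ in Active Contextual Bandits with Gaussian Priors}
\author{Claude}
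\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that chooses its own contexts should be compared with the best possible way of choosing them. We give such a comparison for rewards on $N$ context--action pairs drawn from a known Gaussian prior, with arbitrary mean, arbitrary correlations and variances at most one. Suppose observations carry unit Gaussian noise, and let $\OPT(T)$ be the least expected worst-context suboptimality that any adaptive strategy attains with $T$ queries. For a small tolerance $\xi$ and $\ell=\log(NT/\xi)$, our algorithm attains $O(\ell^4)(\OPT(T)+\xi)$ with $O(\ell^7)$ batches of $5T$ queries. Its running time is polynomial in $N$, $T$, $1/\xi$ and the number of available queries. Neither factor depends on the kernel. For Bradley--Terry preferences, on the event that reward differences are at most $B\le\ell$, the same error bound holds against the best preference learner, with $O(e^B\ell^{13}T)$ labels. The main step shows that if an adaptive strategy succeeds, then some fixed design of the same size removes an inverse-polylogarithmic share of the uncertainty that matters for the decision.
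\end{abstract}

\section{Introduction}

Preference labels are expensive, and whoever collects them can usually decide which prompts and responses to show. Mehta et al.~\cite{mehta} model this as the \emph{active contextual dueling bandit}. The learner picks a context and two actions, sees which action is preferred, and must finally return a policy that is good in every context. Their algorithm queries the context whose value is most uncertain, and they bound its error by the maximum information gain of the kernel.

Such a bound does not say whether the labels were well spent. With numerical feedback, information-gain rates are already attained by a design that never looks at an observation~\cite{vakili}. On a given problem, a good adaptive strategy may do far better. When the reward has a Gaussian process prior, the best strategy is well defined: it solves a dynamic program over all posteriors. Acquisition functions are tractable substitutes for that program. We ask whether any of them is provably close to it for every kernel.

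We show that one is, if polylogarithmic factors are allowed in both the budget and the error. The worst-context objective is the main difficulty. Many contexts that each fail with tiny probability can dominate it, yet a rare event that spoils all contexts at once may be safe to ignore.

All results concern a finite domain and a known Gaussian prior with variances at most one. Our contributions are:
\begin{itemize}
\item Under unit Gaussian noise, we give a polynomial-time algorithm whose budget and expected worst-context suboptimality are within polylogarithmic factors of those of the Bayes-optimal learner, up to an additive tolerance. It uses polylogarithmically many batches (Theorem~\ref{thm:main}).
\item We prove the same for average suboptimality, with a simpler rule and smaller factors. This includes ordinary noisy Bayesian optimization (Theorem~\ref{thm:avg}).
\item We give a prior on which selecting contexts by value uncertainty loses a polynomial factor (Proposition~\ref{prop:sep}).
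\item We transfer the main result to binary Bradley--Terry labels. When reward differences are at most $B$, this costs a further factor $e^B$, and more logarithms, in the budget (Theorem~\ref{thm:bt}).
\end{itemize}

\section{Related Work}

\paragraph{Choosing Contexts}
Char et al.~\cite{char} study context selection under a Gaussian process prior. Li et al.~\cite{li} give guarantees that are uniform over contexts, and Mehta et al.~\cite{mehta} adapt their rule to preferences. Das et al.~\cite{das} obtain the minimax dependence on dimension and budget for linear rewards, up to logarithms. The gain over passively drawn contexts is studied in~\cite{brunskill,shah}. For a single context, sharp rates for particular kernels appear in~\cite{scarlett,iwazaki,kayal}. Instance-dependent designs~\cite{fiez,zhao} address learners that must be correct for every parameter. Our comparator may exploit the prior and give up on unlikely rewards.

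\paragraph{Approximating the Bayes-Optimal Learner}
For independent arms, Guha and Munagala~\cite{guha} approximate the optimal expected reward within a constant factor. For correlated Gaussian arms, the knowledge gradient is optimal for one query and in the limit of infinitely many~\cite{frazier}. Greedy rules for Bayesian active learning have approximation factors that grow with the logarithm of the number of \emph{hypotheses}, or of the inverse of the least prior mass~\cite{golovin,chen}. For a discretized Gaussian prior, that logarithm grows linearly with the effective dimension. Our factors involve only the logarithm of the number of context--action pairs. We know of no earlier guarantee of this kind for arbitrary correlations, even with one context.

\paragraph{Techniques}
The distance between two posterior draws is the progress measure of Tosh and Dasgupta~\cite{tosh}, and pairs of draws are used to choose duels in~\cite{dwaracherla}. Our batches are greedy Bayesian A-optimal designs, analyzed much as in~\cite{bian}. Turning a simulated adaptive run into a fixed design is a standard device for adaptivity gaps~\cite{gupta}. Lemma~\ref{lem:anti} is a multiplicative form of Nazarov's inequality~\cite{nazarov}, and Lemma~\ref{lem:iso} is related to the winner gap of~\cite{beier}. The context weights are a sleeping-experts scheme~\cite{freund}. The reduction from binary labels uses ideas from Bernoulli factories~\cite{nacu} and signed-kernel reductions~\cite{lou}. The main new ingredient is Lemma~\ref{lem:batch}.

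\section{Problem Setting}

Let $\X$ and $\A$ be finite sets of contexts and actions, let $N=|\X||\A|$, and let $r:\X\times\A\to\mathbb R$ be the reward. Write $a^*(x)$ for the best action, with ties broken in a fixed order. Define
\[
\Delta(x,a)=r(x,a^*(x))-r(x,a),\qquad \SubOpt(\pi)=\max_{x\in\X}\Delta(x,\pi(x)).
\]
A \emph{duel} is a triple $e=(x,a,b)$. For any function $g$ on $\X\times\A$ we put $g(e)=g(x,a)-g(x,b)$.

\begin{assumption}\label{ass}
The reward has law $\Nor(\mu,\kappa)$, where $\mu$ and $\kappa$ are known and $\kappa(z,z)\le1$ for all $z\in\X\times\A$.
\end{assumption}

We consider two kinds of feedback.
\begin{itemize}
\item \emph{Numerical feedback.} There is a finite nonempty set $\Q$ of linear functionals of $r$, each of prior variance at most $4$. Querying $q\in\Q$ returns its value $r(q)$ plus independent $\Nor(0,1)$ noise. For example, $\Q$ may consist of all point evaluations, all duels, or any subset of them.
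\item \emph{Preference feedback.} Querying a duel $e$ returns an independent Bernoulli label with mean $\rho(r(e))$, where $\rho(u)=1/(1+e^{-u})$.
\end{itemize}
A learner chooses queries adaptively, possibly at random, and outputs a policy $\pi$. Its \emph{risk} is $\E\SubOpt(\pi)$, where the expectation includes the draw of $r$. Let $\OPT(T)$ be the infimum of the risk over all learners with $T$ numerical queries, with no limit on computation. Define $\OPT_{\rm pref}(T)$ in the same way for preference feedback.

Throughout, $C$ and $c$ denote positive absolute constants. We fix $T\ge1$ and a tolerance $0<\xi\le\xi_0$, where $\xi_0$ is a sufficiently small absolute constant, and set
\[
\ell=\log(NT/\xi),\qquad L=4\sqrt\ell,\qquad \zeta=e^{-3\ell}.
\]
Running times count real arithmetic operations and Gaussian draws.

\section{Active Exploration under a Gaussian Prior}

This section treats numerical feedback.

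\subsection{Methods}

The algorithm runs for $R$ rounds. At the start of round $t$, let $\mu_t$ be the posterior mean, $\sigma_t(e)$ the posterior standard deviation of $r(e)$, and $p_t(x,b)$ the posterior probability that $a^*(x)=b$. Write $\E_t$ for posterior expectation.

\paragraph{Measuring Uncertainty}
We measure the uncertainty of an action relative to the unknown best action:
\begin{equation}\label{eq:D}
D_t(x,a)=\sum_b p_t(x,b)\,\sigma_t(x,a,b),\qquad
G_t(x,a)=\sum_b p_t(x,b)\,(\sigma_t-\sigma_{t+1})(x,a,b).
\end{equation}
Thus $G_t\in[0,D_t]$ is the part of $D_t$ that batch $t$ removes. If the best action at $x$ is known, then $D_t(x,a^*(x))=0$, however uncertain its value is.

\paragraph{Weighting Contexts}
Let $\Sc=\{2^j\xi:j\ge0\}\cap(0,2)$ be a set of scales, and let $J=|\Sc|=O(\ell)$. Take $\eta=c_0\ell^{-6}$ for a small absolute constant $c_0$, and let $R$ be the least odd integer above $400\ell/\eta$. For each $s\in\Sc$ we keep weights on $\X\times\A$:
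\begin{equation}\label{eq:W}
W_1^s=\zeta/N,\qquad
W_{t+1}^s=\begin{cases}W_t^s\,\big(1+\eta-G_t/(2D_t)\big)&\text{where }D_t>s,\\ W_t^s&\text{elsewhere.}\end{cases}
\end{equation}
A pair gains weight while it is uncertain and neglected. For a policy $\pi$, put $Z_t^s(\pi)=1+\sum_xW_t^s(x,\pi(x))$ and
\[
\omega_t(x;\pi)=\frac1J\sum_{s\in\Sc:\;s<D_t(x,\pi(x))}\frac{s}{D_t(x,\pi(x))}\cdot\frac{W_t^s(x,\pi(x))}{Z_t^s(\pi)}.
\]
Then $\sum_x\omega_t(x;\pi)\le1$. The importance of a duel is
\begin{equation}\label{eq:nu}
\nu_t(x,a,b)=w_t(x,a)\,p_t(x,b),\qquad
w_t(x,a)=\E_t\big[\omega_t(x;a^*)\one\{a^*(x)=a\}\big].
\end{equation}

\paragraph{Selecting Queries}
Let $\Lambda$ be the multiset of queries already placed in the batch. Write $\Var_\Lambda$ and $\Cov_\Lambda$ for posterior variances and covariances after they are answered. These do not depend on the answers. The next query maximizes
\begin{equation}\label{eq:acq}
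\alpha(q)=\sum_{e:\,\sigma_t(e)>0}\frac{\nu_t(e)}{\sigma_t(e)}\cdot
\frac{\Cov_\Lambda(r(e),r(q))^2}{1+\Var_\Lambda r(q)}.
\end{equation}
At the end, let $\bar D(x,a)$ be the median of $D_1(x,a),\dots,D_R(x,a)$. We return the pessimistic policy
\begin{equation}\label{eq:out}
\hat\pi(x)\in\argmax_a\big[\mu_{R+1}(x,a)-L\bar D(x,a)\big].
\end{equation}

\begin{algorithm}[t]
\caption{AE-Pairs}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prior $(\mu,\kappa)$, query set $\Q$, comparator budget $T$, tolerance $\xi$
\FOR{$t=1,\dots,R$}
\STATE Estimate each $p_t(x,\cdot)$ from posterior samples to $\ell_1$ accuracy $\zeta$. Compute $D_t$ by \eqref{eq:D}.
\STATE Estimate $w_t$ from fresh posterior samples to $\ell_1$ accuracy $\zeta$. Compute $\nu_t$ by \eqref{eq:nu}.
\STATE Starting from $\Lambda=\emptyset$, add a maximizer of \eqref{eq:acq} to $\Lambda$, $5T$ times.
\STATE Submit the batch $\Lambda$, update the posterior, and update the weights by \eqref{eq:W}.
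\ENDFOR
\STATE Output the policy \eqref{eq:out}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} and numerical feedback, Algorithm~\ref{alg} uses $O(\ell^7)$ batches of $5T$ queries, runs in time polynomial in $N$, $|\Q|$, $T$ and $1/\xi$, and satisfies
\[
\E\SubOpt(\hat\pi)\le C\ell^4\big(\OPT(T)+\xi\big).
\]
\end{theorem}

\paragraph{Proof Overview.}
Run any competing learner, and then redraw the part of $r$ that its observations explain. This gives a reward $r'$ with the same law as $r$ that is independent of the whole run, although the queries were adaptive.

Suppose that no fixed design explains much of the variance between likely optimal actions. Then the optimal actions of $r'$ are nearly optimal for $r$. Under a Gaussian law, nearly optimal actions are typically close to the optimal one in standard deviation. So the optimal action is close to one that is independent of the run, and the competitor cannot have found it unless it was nearly known beforehand. An anti-concentration inequality extends this argument to contexts in which errors are rare.

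It follows that every batch makes progress until the uncertainty is comparable to $\OPT(T)$. The weights turn progress on weighted averages into progress on the worst context. The full proof is in Appendix~\ref{app:main}.

\paragraph{Concrete Performance Bounds.}
Consider any family of problems with $N\le T^{O(1)}$ and $\OPT(T)=O(T^{-\gamma})$ for a fixed $\gamma>0$. Taking $\xi$ of order $T^{-\gamma}$ gives risk $\tilde O(n^{-\gamma})$, where $n$ is the total number of queries used. The algorithm therefore inherits every polynomial rate that any method attains on the family, whether it comes from smoothness, low rank or informative side contexts.

The context rule of~\cite{li,mehta} does not have this property.

\begin{proposition}\label{prop:sep}
For every $n\ge3$ there is a prior satisfying Assumption~\ref{ass}, with $N=2n+2$ and numerical point evaluations, such that $\OPT(T)\le T^{-1/2}+1/n$ for all $T$ and the following holds. Consider a learner that always selects a context maximizing $\max_a\mathrm{UCB}(x,a)-\max_a\mathrm{LCB}(x,a)$, where the bounds are the posterior mean plus or minus $\beta_t>0$ standard deviations. After $n$ queries its risk is at least $c/\sqrt{\log n}$.
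\end{proposition}

\begin{proof}
Let $s=1/(2\sqrt{\log n})$, $\X=\{0,\dots,n\}$ and $\A=\{0,1\}$. Set $r(x,0)=0$. Independently, let $r(0,1)\sim\Nor(0,s^2/4)$ and $r(x,1)\sim\Nor(1,s^2)$ for $x\ge1$. Playing action $1$ at all $x\ge1$ costs at most $ne^{-1/(2s^2)}=1/n$ in expectation. At context $0$, using the sign of the mean of $T$ observations costs at most $T^{-1/2}$.

The stated rule scores an unqueried context $x\ge1$ at least $\beta_ts$, and context $0$ at $\beta_ts/2$. Its first $n$ queries therefore avoid context $0$, where it loses $s/(2\sqrt{2\pi})$ in expectation.
\end{proof}

On this prior, Algorithm~\ref{alg} has risk $\tilde O(n^{-1/2})$ with $n$ queries.

\paragraph{Average Suboptimality.}
Given a distribution $P$ on $\X$, let $\OPT_P(T)$ be the analogue of $\OPT(T)$ for the loss $\sum_xP(x)\Delta(x,\pi(x))$. This objective needs no weights.

\begin{theorem}\label{thm:avg}
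Under Assumption~\ref{ass} and numerical feedback, run Algorithm~\ref{alg} for $\lceil C\ell^5\rceil$ rounds with $\nu_t(x,a,b)=P(x)p_t(x,a)p_t(x,b)$, and let $\hat\pi(x)$ maximize the final posterior mean. Then
\[
\E\sum_xP(x)\Delta(x,\hat\pi(x))\le C\ell^2\big(\OPT_P(T)+\xi\big).
\]
\end{theorem}

With one context, this is a guarantee for simple regret in Bayesian optimization. The proof is in Appendix~\ref{app:avg}.

\section{Extending Active Exploration to Preference Feedback}

Binary labels make the posterior non-Gaussian. We avoid this by converting repeated labels of one duel into an almost exactly Gaussian observation. Let $\mathcal E_B$ be the event that $|r(e)|\le B$ for every duel $e$.

\begin{theorem}\label{thm:bt}
Suppose Assumption~\ref{ass} holds and $1\le B\le\ell$. There is a learner that uses $O(e^B\ell^{13}T)$ preference labels in $O(\ell^7)$ batches, runs in expected time polynomial in $N$, $T$ and $1/\xi$, and satisfies
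\[
\E\big[\SubOpt(\hat\pi)\,\one_{\mathcal E_B}\big]\le C\ell^4\big(\OPT_{\rm pref}(T)+\xi\big).
\]
If $\mu=0$, the bound holds without the indicator using $e^{O(\sqrt\ell)}\,T$ labels.
\end{theorem}

The factor $e^B$ is, up to a constant, the inverse of the least slope of the link on $[-B,B]$. A comparable factor appears in~\cite{mehta,das}. The factor $e^{O(\sqrt\ell)}$ grows more slowly than every power of $NT/\xi$. The proof is in Appendix~\ref{app:bt}.

\section{Summary}

For Gaussian priors of bounded variance on a finite domain, with unit Gaussian noise, one acquisition rule is within polylogarithmic factors of the best adaptive strategy, even when the loss is taken at the worst context. It needs only polylogarithmically many batches, and it extends to Bradley--Terry labels at the usual cost in the slope of the link.

The prior must be known, and the running time is polynomial in $N$ rather than $\log N$. The powers of $\ell$ are large, so we make no claim about practical budgets. We do not know whether the factor on the error can be removed, or whether $e^B$ is necessary.

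\appendix
\section*{Appendix}

\section{Gaussian Regression}\label{app:reg}

Let $r\sim\Nor(\mu,\Sigma)$ with $\mu$ arbitrary and $\Sigma\preceq\kappa$. This covers the prior and every posterior. Write $r=\mu+\Sigma^{1/2}z$ with $z$ standard normal. Every duel or query $q$ then has a vector $v_q$ with $r(q)=\mu(q)+v_q^\top z$ and $\|v_q\|\le2$. Put $\sigma(e)=\|v_e\|$.

After a multiset $\Lambda$ of queries, even one chosen adaptively, the posterior is Gaussian. Its covariance $\Sigma_\Lambda\preceq\Sigma$ depends only on $\Lambda$. The remaining and explained variances of $r(e)$ are
\begin{equation}\label{eq:var}
\sigma_\Lambda(e)^2=v_e^\top\Big(I+\sum_{q\in\Lambda}v_qv_q^\top\Big)^{-1}v_e,
\qquad \tau_\Lambda(e)^2=\sigma(e)^2-\sigma_\Lambda(e)^2.
\end{equation}
For fixed $x$, both $\sigma$ and $\tau_\Lambda$ are Euclidean pseudometrics on $\A$, and $\tau_\Lambda\le\sigma\le2$. For a measure $\nu$ on duels, write $\nu(F)=\sum_e\nu(e)F(e)$. With $0/0=0$, define
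\[
\Gamma_\nu(\Lambda)=\nu(\tau_\Lambda^2/\sigma),\qquad \Gamma_\nu^*=\max_{|\Lambda|\le T}\Gamma_\nu(\Lambda).
\]
There are at most $N^2$ duels, and $N^2e^{-L^2/2}\le\zeta^2$. Hence every centered Gaussian $g$ with $\sd g(e)\le2$ for all $e$ satisfies
\begin{equation}\label{eq:U}
\P\big(\exists e:|g(e)|>L\sd g(e)\big)\le\zeta,\qquad
\E\max_e\big(|g(e)|-L\sd g(e)\big)_+\le\zeta.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove two facts about Gaussian maxima. We use them to compare one batch with an adaptive learner, and then add up the progress over rounds. The lemmas are stated for the law in Appendix~\ref{app:reg}, with $p(x,b)=\P(a^*(x)=b)$.

\subsection{Gaussian maxima}

\begin{lemma}\label{lem:anti}
Let $Y_1,\dots,Y_n$, with $n\le N^2$, be jointly Gaussian with unit variances and arbitrary means. Then
\[
\P(\max_iY_i\ge0)\le5\,\P(\max_iY_i\ge1/L)+\zeta.
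\]
\end{lemma}

\begin{proof}
Let $E_i$ be the set of outcomes where $i$ is the first maximizing index, $Y_i\ge0$ and $Y_i-\E Y_i\le L$. The left side is at most $\sum_i\P(Y\in E_i)+\zeta$.

Translation by $h_i=\Cov(Y,Y_i)/L$ raises coordinate $i$ by $1/L$ and every other coordinate by at most $1/L$. So $i$ remains the first maximizer. The sets $E_i+h_i$ are therefore disjoint and contained in $\{\max_jY_j\ge1/L\}$. By the Gaussian shift formula,
\[
\P(Y\in E_i+h_i)=\E\Big[\one\{Y\in E_i\}\,e^{-(Y_i-\E Y_i)/L-1/(2L^2)}\Big]\ge e^{-3/2}\,\P(Y\in E_i).
\]
Sum over $i$.
\end{proof}

The next lemma says that nearly optimal actions are close to the optimal one, relative to the spread of the optimal action itself.

\begin{lemma}\label{lem:iso}
Fix $x$ and let $d_x=\min_b\E\,\sigma(x,a^*(x),b)$. Then
\begin{align}
\E\max_ar(x,a)-\max_a\mu(x,a)&\le Ld_x+\zeta,\label{eq:greedy}\\
\E\max_a\big[\sigma(x,a,a^*(x))-90L^3\Delta(x,a)\big]&\le d_x/4+\zeta.\label{eq:iso}
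\end{align}
\end{lemma}

\begin{proof}
Omit $x$ from the notation and write $r=\mu+g$. For $\lambda\ge1$, let $a_\lambda$ maximize $\mu+\lambda g$, and put
\[
F(\lambda)=\E\max_a(\mu+\lambda g)(a)-\max_a\mu(a).
\]
For any fixed $b$ we have $F(1)\le\E g(a^*)=\E[g(a^*)-g(b)]$. Together with \eqref{eq:U}, this gives \eqref{eq:greedy}.

Let $b_0$ maximize $\mu$. Then $F(\lambda)$ is the expected suboptimality of $b_0$ under $\mu+\lambda g$. If $\sigma(a_\lambda,b_0)>s$, some action at distance more than $s$ from $b_0$ is at least as good as $b_0$. Apply Lemma~\ref{lem:anti} to the standardized differences between these actions and $b_0$:
\[
\P\big(\sigma(a_\lambda,b_0)>s\big)\le5\,\P\big((\mu+\lambda g)(a_\lambda)-(\mu+\lambda g)(b_0)\ge s/L\big)+\zeta.
\]
Integrating over $s\in(0,2)$ gives $\E\sigma(a_\lambda,b_0)\le5LF(\lambda)+2\zeta$. By \eqref{eq:U},
\[
F(\lambda)-F(1)\le(\lambda-1)\,\E[g(a_\lambda)-g(b_0)]\le(\lambda-1)\big(5L^2F(\lambda)+3L\zeta\big).
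\]
Take $\theta=1/(60L^3)$ and $\lambda=\sqrt{1+\theta^2}\le1+\theta^2/2$. Rearranging and using \eqref{eq:greedy},
\begin{equation}\label{eq:Fup}
F(\lambda)-F(1)\le\theta^2\big(5L^2F(1)+3L\zeta\big)\le\theta^2\big(5L^3d_x+8L^2\zeta\big).
\end{equation}

On the other hand, $\mu+\lambda g$ has the law of $r+\theta\tilde g$, where $\tilde g$ is an independent copy of $g$. Since $\E\tilde g(a^*)=0$,
\[
F(\lambda)-F(1)=\E\max_a\big[\theta(\tilde g(a)-\tilde g(a^*))-\Delta(a)\big].
\]
Condition on $r$ and fix any $a$. Bound the maximum below by using $a$ when $\tilde g(a)>\tilde g(a^*)$ and $a^*$ otherwise. Its conditional expectation is then at least $\theta\sigma(a,a^*)/\sqrt{2\pi}-\Delta(a)/2$. Therefore
\[
F(\lambda)-F(1)\ge\E\max_a\big[\theta\sigma(a,a^*)/3-\Delta(a)/2\big].
\]
Combine this with \eqref{eq:Fup} and multiply by $3/\theta$.
\end{proof}

\subsection{One batch against an adaptive learner}

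Fix a learner with $T$ queries. Let $H$ be its history, including its internal randomness, let $\Lambda$ be its queries, and let $\pi$ be its output. Put
\[
\tau=\tau_\Lambda,\qquad \varepsilon=\E\SubOpt(\pi),\qquad \varepsilon_x=\E\Delta(x,\pi(x))\le\varepsilon.
\]
Let $m=\E[r\mid H]-\mu$. Given $H$, draw $m'\sim\Nor(0,\Sigma-\Sigma_\Lambda)$ independently of $r$, and set
\[
r'=r-m+m'.
\]
Given $H$, the law of $r-m$ is $\Nor(\mu,\Sigma_\Lambda)$, so the law of $r'$ is $\Nor(\mu,\Sigma)$. Hence \emph{$r'$ has the law of $r$ and is independent of $H$}. Let $a'$ be the optimal policy of $r'$.

The following lemma handles all contexts at once, including those where errors are rare.

\begin{lemma}\label{lem:rare}
With $e_x=(x,a'(x),\pi(x))$,
\[
\E\max_x\big[\sigma(e_x)-3L^2\tau(e_x)\big]_+\le5L\varepsilon+CL^2\zeta.
\]
\end{lemma}

\begin{proof}
We first show that, with probability at least $1-C\zeta$,
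\begin{equation}\label{eq:close}
|r(e)-r'(e)|\le3L\tau(e)+L\zeta\qquad\text{for all duels }e.
\end{equation}
The posterior mean of $r(e)$ is a martingale with conditionally Gaussian increments, whose conditional variances sum to $\tau(e)^2$. So $\exp(\theta m(e)-\theta^2\tau(e)^2/2)$ has mean one for each real $\theta$. Apply Markov's inequality at level $e^{L^2/2}$, for all $e$ and $\theta=\pm L/v$, where $v$ ranges over the $O(\ell)$ numbers $2^j\zeta\le4$ with $j\ge0$. Outside probability $C\zeta$ we get $|m(e)|\le Lv/2+L\tau(e)^2/(2v)$ for all these $e$ and $v$. The least $v\ge\tau(e)$ gives $|m(e)|\le L(2\tau(e)+\zeta)$. Applying \eqref{eq:U} to $m'$, given $H$, proves \eqref{eq:close}.

For $s>0$, let $S$ be the set of duels $e=(x,a,\pi(x))$ with $\sigma(e)-3L^2\tau(e)>s$. It is determined by $H$. If the maximum in the lemma exceeds $s$, then $r'(e)\ge0$ for some $e\in S$. By Lemma~\ref{lem:anti}, applied given $H$, this has probability at most
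\[
5\,\P\big(\exists e\in S:\ r'(e)\ge\sigma(e)/L\big)+\zeta.
\]
For such a duel, \eqref{eq:close} gives
\[
\SubOpt(\pi)\ge r(e)\ge\sigma(e)/L-3L\tau(e)-L\zeta>s/L-L\zeta.
\]
The probability is thus at most $5\P(L\SubOpt(\pi)+L^2\zeta>s)+C\zeta$. Integrate over $s\in(0,2)$.
\end{proof}

The duels $e_x$ involve the learner's own output, which depends on its queries. The next lemma lets us replace that output by an independent draw.

\begin{lemma}\label{lem:bulk}
Fix $x$, and let $b,b'\sim p(x,\cdot)$ be independent of each other and of everything else. Then
\[
\delta_x:=\E\,\sigma(x,\pi(x),b)\le CL^3(\varepsilon_x+\zeta)+CL^4\,\E\,\tau(x,b,b').
\]
\end{lemma}

\begin{proof}
Omit $x$ from the notation. Since $r$ and $r'$ have the same law,
\[
\E\Delta(a')=\E[r'(a')-r(a')]=\E[m'(a')-m(a')].
\]
We have $\E m(a')=0$, because $a'$ is independent of $H$ and $\E m=0$. Also $\E m'(b)=0$. By \eqref{eq:U},
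\[
\E\Delta(a')=\E[m'(a')-m'(b)]\le L\,\E\tau(a',b)+\zeta=L\,\E\tau(b,b')+\zeta,
\]
where the last step uses the mutual independence of $a'$, $b$ and $H$. Independence also gives $\delta_x=\E\sigma(\pi,a')$ and $\delta_x\ge d_x$. Now use the triangle inequality through $a^*$ and apply \eqref{eq:iso} to both terms:
\[
\delta_x\le\E\sigma(\pi,a^*)+\E\sigma(a',a^*)\le90L^3\big(\varepsilon_x+\E\Delta(a')\big)+\delta_x/2+2\zeta.\qedhere
\]
\end{proof}

\begin{lemma}[One batch]\label{lem:batch}
Let $\omega(x;\cdot)\ge0$ be functions of a policy with $\sum_x\omega(x;\cdot)\le1$. Put $w(x,a)=\E[\omega(x;a^*)\one\{a^*(x)=a\}]$ and $\nu(x,a,b)=w(x,a)p(x,b)$. If some learner with $T$ queries has risk $\varepsilon$, then, for an absolute constant $C_0$,
\[
\nu(\sigma)\le C_0\ell^6\,\Gamma_\nu^*+C_0\ell^{5/2}(\varepsilon+\zeta).
\]
\end{lemma}

\begin{proof}
Let $b_x\sim p(x,\cdot)$ be independent of everything else. By the triangle inequality and $\tau\le\sigma$,
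\[
(\sigma-3L^2\tau)(x,a'(x),b_x)\le(\sigma-3L^2\tau)(e_x)+4L^2\sigma(x,\pi(x),b_x).
\]
Multiply by $\omega(x;a')$, sum over $x$ and take expectations. Since $a'$, $(b_x)_x$ and $H$ are mutually independent, Lemma~\ref{lem:rare} gives
\[
\nu(\sigma)-3L^2\,\E\nu(\tau)\le5L\varepsilon+CL^2\zeta+4L^2\sum_{x,a}w(x,a)\delta_x.
\]
For every fixed $a$ we have $\E\tau(x,b,b')\le2\E\tau(x,a,b)$. Lemma~\ref{lem:bulk} therefore yields
\[
\nu(\sigma)\le CL^5(\varepsilon+\zeta)+CL^6\,\E\nu(\tau).
\]
Finally, $K\tau\le\sigma/2+K^2\tau^2/(2\sigma)$ for every $K>0$. Use this with $K=CL^6$, and note that $\E\nu(\tau^2/\sigma)=\E\Gamma_\nu(\Lambda)\le\Gamma_\nu^*$.
\end{proof}

\begin{lemma}\label{lem:greedy}
For any measure $\nu$ on duels, the batch $\Lambda$ built by $5T$ maximizations of \eqref{eq:acq} satisfies $\nu(\sigma-\sigma_\Lambda)\ge\Gamma_\nu^*/4$.
\end{lemma}

\begin{proof}
Extend \eqref{eq:var} to nonnegative real multiplicities. Matrix inversion is operator convex and decreasing, so $\Gamma_\nu$ is concave and nondecreasing. Its partial derivative in the multiplicity of $q$ is
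\[
\partial_q\Gamma_\nu(\Lambda)=\sum_{e:\,\sigma(e)>0}\frac{\nu(e)}{\sigma(e)}\Cov_\Lambda(r(e),r(q))^2\le5\alpha(q).
\]
By the Sherman--Morrison formula, adding $q$ once increases $\Gamma_\nu$ by exactly $\alpha(q)$. If $\Lambda^*$ attains $\Gamma_\nu^*$, then at every step
\[
\Gamma_\nu^*-\Gamma_\nu(\Lambda)\le\Gamma_\nu(\Lambda+\Lambda^*)-\Gamma_\nu(\Lambda)\le5T\max_q\alpha(q).
\]
So after $5T$ steps $\Gamma_\nu(\Lambda)\ge\Gamma_\nu^*/2$. To finish, use $\sigma-\sigma_\Lambda\ge\tau_\Lambda^2/(2\sigma)$.
\end{proof}

\subsection{Summing over rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Hoeffding's inequality, $\mathrm{poly}(N/\zeta)$ posterior samples per round make all estimates $\zeta$-accurate with probability $1-\zeta$. The other steps are linear algebra and enumeration, which gives the running time. Whatever the estimates are, $0\le\bar D\le2$, so \eqref{eq:out} and \eqref{eq:U} bound the posterior risk of $\hat\pi$ by $4L+\zeta$. At a cost of $O(L\zeta)$ in risk, we may thus analyze the algorithm in which an inaccurate estimate is replaced by the exact value.

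Below, $D_t$, $G_t$, $W_t^s$ and $\omega_t$ are computed from the estimate $\hat p_t$, while $p_t$ and $w_t$ are exact. The expectation $\E_t$ also conditions on the algorithm's random draws in round $t$. These determine $\sigma_{t+1}$ and do not change the posterior.

Fix any learner with $T$ queries and risk $\varepsilon$ under the prior. Let $\varepsilon_t$ be the risk of a fresh run of this learner when $r$ is drawn from the posterior of round $t$. Then $\E\varepsilon_t=\varepsilon$.

\emph{Step 1: the weights of the optimal actions grow slowly.}
Define $U_t=\sum_{s\in\Sc}s\log Z_t^s(a^*)\ge0$. Then $U_1\le4\zeta$. By \eqref{eq:W} and $\log(1+y)\le y$,
\[
U_{t+1}-U_t\le J\sum_x\omega_t(x;a^*)\,\big(\eta D_t-G_t/2\big)(x,a^*(x)).
\]
With $\tilde\nu(x,a,b)=w_t(x,a)\hat p_t(x,b)$, this gives
\[
\E_t[U_{t+1}-U_t]\le J\big(\eta\,\tilde\nu(\sigma_t)-\tfrac12\tilde\nu(\sigma_t-\sigma_{t+1})\big).
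\]
The measure $\tilde\nu$, the exact measure $\nu_t$ and the estimate used in \eqref{eq:acq} are within $2\zeta$ of each other in $\ell_1$. All integrands in Lemmas~\ref{lem:batch} and~\ref{lem:greedy} lie in $[0,2]$, so exchanging these measures costs $O(\zeta)$. If $c_0\le1/(8C_0)$, the two lemmas give
\[
\E_t[U_{t+1}-U_t]\le J\big(\eta\,\nu_t(\sigma_t)-\Gamma_{\nu_t}^*/8+C\zeta\big)\le CJ\big(\eta\ell^{5/2}\varepsilon_t+\zeta\big).
\]
Hence
\begin{equation}\label{eq:pot}
\E U_{R+1}\le4\zeta+CJR\big(\eta\ell^{5/2}\varepsilon+\zeta\big).
\end{equation}

\emph{Step 2: a pair that is often uncertain has large weight.}
Fix $(x,a)$, and let $D_t^\circ$ and $G_t^\circ$ be the values of \eqref{eq:D} at this pair with the exact $p_t$. Since $p_t$ is a martingale, $\E_tD_{t+1}^\circ=D_t^\circ-G_t^\circ$. Since $(1-y)e^y\le1$, the process
\[
(D_t^\circ+\xi)\exp\Big(\sum_{i<t}\frac{G_i^\circ}{D_i^\circ+\xi}\Big)
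\]
is a supermartingale, and it starts below $3$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ every pair satisfies
\begin{equation}\label{eq:credit}
\sum_{t\le R}\frac{G_t^\circ}{D_t^\circ+\xi}\le\log\frac{3N}{\xi\zeta}\le5\ell.
\end{equation}
The computed values $D_t,G_t$ are within $2\zeta$ of $D_t^\circ,G_t^\circ$. In a round with $D_t>s\ge\xi$ we therefore have $D_t^\circ+\xi\le3D_t$. In that round, $\log W^s(x,a)$ changes by
\[
\log\Big(1+\eta-\frac{G_t}{2D_t}\Big)\ge\frac\eta2-\frac{G_t}{D_t}\ge\frac\eta4-\frac{3G_t^\circ}{D_t^\circ+\xi},
\]
where we used $2\zeta/\xi\le\eta/4$. If $\bar D(x,a)>s$, there are at least $R/2$ such rounds. On the event \eqref{eq:credit}, using $\log W_1^s\ge-4\ell$, we conclude that
\begin{equation}\label{eq:big}
\bar D(x,a)>s\quad\Longrightarrow\quad\log W_{R+1}^s(x,a)\ge\eta R/8-19\ell\ge\eta R/16.
\end{equation}

Let $V=\max_x\bar D(x,a^*(x))\le2$. If $V>\xi$, some $s\in\Sc$ satisfies $V/2\le s<V$, and \eqref{eq:big} gives $U_{R+1}\ge V\eta R/32$. By \eqref{eq:pot},
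\[
\E V\le\xi+2\zeta+\frac{32\,\E U_{R+1}}{\eta R}\le C\ell^{7/2}\varepsilon+C\xi.
\]

\emph{Step 3: the output policy.}
Fix $x,a,b$. Since $R$ is odd, some round has both $D_t(x,a)\le\bar D(x,a)$ and $D_t(x,b)\le\bar D(x,b)$. In that round,
\[
\sigma_{R+1}(x,a,b)\le\sigma_t(x,a,b)\le D_t(x,a)+D_t(x,b)\le\bar D(x,a)+\bar D(x,b).
\]
Let $Y=\max_e(|r(e)-\mu_{R+1}(e)|-L\sigma_{R+1}(e))_+$, so that $\E Y\le\zeta$ by \eqref{eq:U}. For every $x$,
\begin{align*}
\Delta(x,\hat\pi(x))
&\le\mu_{R+1}(x,a^*(x))-\mu_{R+1}(x,\hat\pi(x))+L\bar D(x,a^*(x))+L\bar D(x,\hat\pi(x))+Y\\
&\le2L\bar D(x,a^*(x))+Y,
\end{align*}
by \eqref{eq:out}. Thus $\E\SubOpt(\hat\pi)\le2L\,\E V+\zeta\le C\ell^4(\varepsilon+\xi)$. Take the infimum over learners.
\end{proof}

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Treat estimation errors as above. Fix a learner with $T$ queries and expected average loss $\varepsilon$. Let $\varepsilon_t$ be the same quantity under the posterior of round $t$.

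In the notation of Lemma~\ref{lem:bulk}, $\E\sigma(x,b,b')\le2\delta_x$. Average that lemma over $x\sim P$, and apply $K\tau\le\sigma/2+K^2\tau^2/(2\sigma)$ with $K=CL^4$. This gives
\[
\nu_t(\sigma_t)\le C\ell^4\,\Gamma_{\nu_t}^*+C\ell^{3/2}(\varepsilon_t+\zeta).
\]
By Lemma~\ref{lem:greedy},
\[
\nu_t(\sigma_{t+1})\le(1-c\ell^{-4})\,\nu_t(\sigma_t)+C\ell^{-5/2}\varepsilon_t+C\zeta.
\]
Euclidean distances are of negative type: $\sum_{a,b}y_ay_b\,\sigma_{t+1}(x,a,b)\le0$ whenever $\sum_ay_a=0$. So $p\mapsto\sum_{a,b}p_ap_b\,\sigma_{t+1}(x,a,b)$ is concave on the simplex. Since $p_t$ is a martingale, $\E_t\nu_{t+1}(\sigma_{t+1})\le\nu_t(\sigma_{t+1})$.

Iterating from $\nu_1(\sigma_1)\le2$ for $R=\lceil C\ell^5\rceil$ rounds gives $\E\nu_{R+1}(\sigma_{R+1})\le C\ell^{3/2}\varepsilon+C\xi$. By \eqref{eq:greedy} and $d_x\le\E\sigma(x,b,b')$, the posterior average loss of $\hat\pi$ is at most $L\nu_{R+1}(\sigma_{R+1})+\zeta$. \qed

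\section{Proof of Theorem~\ref{thm:bt}}\label{app:bt}

Let $\Q$ be the set of all duels. We simulate each kind of feedback by the other.

\begin{lemma}\label{lem:down}
For some $n=O(\ell)$, we have $\OPT(nT)\le\OPT_{\rm pref}(T)+\xi$.
\end{lemma}

\begin{proof}
A standard logistic variable has the law of $2KZ$~\cite{andrews}, where $Z\sim\Nor(0,1)$ is independent of $K$, and $K$ has the Kolmogorov distribution
\[
\P(K\le y)=\frac{\sqrt{2\pi}}{y}\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8y^2)}.
\]
So $\P(4K^2<1/n)\le\zeta$ for $n=\lceil C\ell\rceil$.

Draw $K_1,\dots,K_T$ in advance. To answer the $i$th duel $e$ of a preference learner, average $n$ numerical observations of $r(e)$ and add Gaussian noise to bring the noise variance up to $4K_i^2$. Report whether the result is positive. This reproduces the learner's run unless some $4K_i^2<1/n$. That event is independent of $r$ and has probability at most $T\zeta$. On it, output the policy that maximizes $\mu$, whose risk is at most $2L+\zeta$.
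\end{proof}

\begin{lemma}\label{lem:up}
Let $1\le B\le\ell$. From $O(e^B\ell^5)$ independent labels with mean $\rho(u)$, where $|u|\le B$ is unknown, one can generate a variable within total variation distance $C\zeta$ of $\Nor(u,1)$. The expected time is polynomial in $e^B$ and $\ell$.
\end{lemma}

\begin{proof}
We first build a bounded, almost unbiased estimate of $u$. With $\varrho=\rho(u)$,
\[
u=\log\varrho-\log(1-\varrho)=\sum_{k\ge1}\frac{\varrho^k-(1-\varrho)^k}{k}.
\]
From $M=\lceil6e^B\ell\rceil$ labels $y_1,\dots,y_M$, form
\[
\hat u=\sum_{k=1}^M\frac1k\Big(\prod_{i\le k}y_i-\prod_{i\le k}(1-y_i)\Big).
\]
Since $\max(\varrho,1-\varrho)\le1-e^{-B}/2$, its mean $\bar u$ satisfies $|\bar u-u|\le\zeta$. Also $|\hat u|\le A:=1+\log M=O(\ell)$.

Put $h=1/(4L)$, $n_0=\lceil(A/h)^2\rceil=O(\ell^3)$ and $v=\bar u/\sqrt{n_0}$. Let $\hat v_1,\dots,\hat v_n$ be $n=\lceil4\ell\rceil$ independent copies of $\hat u/\sqrt{n_0}$. They have mean $v$ and absolute value at most $h$. Let $\phi$ be the standard normal density. Let $\mathrm{He}_k$ be the Hermite polynomials, defined by $e^{ty-t^2/2}=\sum_k\mathrm{He}_k(y)t^k/k!$, and set
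\[
g(y)=\sum_{k=0}^n\frac{\mathrm{He}_k(y)}{k!}\,\hat v_1\cdots\hat v_k.
\]
Then $\int g\phi=1$. Comparing coefficients in the generating function gives $|g(y)-1|\le e^{h|y|+h^2/2}-1$. Hence $g\in[1/2,3/2]$ on $[-L,L]$, and $\int_{|y|>L}|g|\phi\le Ce^{-4\ell}$.

Use rejection sampling to draw from the density proportional to $g\phi$ on $[-L,L]$. This density is within $Ce^{-4\ell}$ of $g\phi$ in $L^1$. Since $\int|\mathrm{He}_k|\phi\le\sqrt{k!}$,
\[
\int\big|\E g(y)\,\phi(y)-\phi(y-v)\big|\,dy\le\sum_{k>n}h^k\le e^{-4\ell}.
\]
So the draw is within $Ce^{-4\ell}$ of $\Nor(v,1)$ in total variation. Sum $n_0$ independent draws and divide by $\sqrt{n_0}$. The result is within $C\zeta$ of $\Nor(\bar u,1)$, and hence of $\Nor(u,1)$. The number of labels is $Mnn_0=O(e^B\ell^5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bt}]
Run Algorithm~\ref{alg} with the comparator budget $nT$ of Lemma~\ref{lem:down}. This changes its logarithmic parameter by at most a constant factor. With numerical feedback it would make $O(\ell^8T)$ queries and have risk at most $C\ell^4(\OPT_{\rm pref}(T)+\xi)$.

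Answer each query by Lemma~\ref{lem:up} instead. This uses $O(e^B\ell^{13}T)$ labels and no additional batches. For each $r\in\mathcal E_B$, the two runs can be coupled to agree outside probability $C\ell^8T\zeta$, and every policy has suboptimality at most $B$. The additional loss is at most $CB\ell^8T\zeta\le C\xi$.

If $\mu=0$, take $B=2L=8\sqrt\ell$. By \eqref{eq:U}, the complement of $\mathcal E_B$ contributes at most $(2L+1)\zeta\le\xi$ to the risk.
\end{proof}

\end{document}
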